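# Sharp Partition Entropy Bounds for Marked Point Processes Indexed by VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case order of the supremum of compensated integrals of a marked point process over a countable VC-subgraph family of $[0,1]$-valued predictable integrands. The compensator has mass at most $b$, and the index set has partitions whose cells have small $L^1$ oscillation under the mark kernel at every time. The answer is not the entropy integral. Scales add in squares inside blocks whose endpoints form a tower of twos, and the blocks add linearly. We prove an exponential inequality, with a constant depending on the VC dimension, and a matching lower bound for every entropy profile. For indicators with critical partition numbers $\exp(\beta/\varepsilon^2)$, $\beta\ge2$, the order is $\sqrt{b\log b}$. It becomes $\sqrt b\log b$ if the VC condition is dropped, or if the oscillation is controlled only after integration in time. As an application, we characterize the concave moduli of continuity that guarantee the square-root rate for the martingale Kolmogorov–Smirnov statistic.

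**Keywords:** marked point processes; partition entropy; VC classes; lower bounds

**MSC:** 60E15; 60G55

## 1. Introduction

Uniform inequalities for stochastic integrals are usually proved by chaining. The index set is partitioned at a sequence of scales, and the contributions of the scales are added to form an entropy integral. The bracketing form of this method is due to Ossiander [1] for independent observations, and to van de Geer [2] and Nishiyama [3] for point processes. Li and Song [4] studied marked point processes whose index set has partitions with at most $\alpha\exp(\beta/\varepsilon^2)$ cells. At this growth the entropy integral diverges logarithmically. We ask how far inequalities of this kind can be improved.

For independent observations, a Vapnik–Chervonenkis (VC) class has fluctuations of square-root order whatever its partition entropy. For dependent marks, even half-lines can violate the uniform law of large numbers [5,6]. Chaining bounds with sequential covering numbers were developed in [6,7]. Near square-root bounds for VC classes or half-lines are known when the conditional laws have bounded densities [8,9]. Blanchard and Kpotufe [10] and Blanchard, Shetty and Rakhlin [11] recently treated general constraints on the conditional laws, and characterized sublinear regret in the related prediction problem. To our knowledge, the sharp dependence on partition entropy has not been found, even for half-lines.

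We find it for VC families of $[0,1]$-valued integrands, when the cells are small in $L^1$ under the mark kernel at every time. A VC family can exploit only boundedly many comparable scales at once. These scales must share the available time, so their contributions add in squares. Scales that are extremely far apart can be exploited simultaneously, so their contributions add linearly. We prove an upper bound that reflects both effects, and construct point processes that attain it with half-lines.

Section 2 gives the notation and recalls earlier results. Section 3 states and proves the main result, and shows that its two structural hypotheses are needed. Section 4 treats the critical entropy and the Kolmogorov–Smirnov statistic, and Section 5 concludes. The letters $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$. Their values may change from line to line.

## 2. Mathematical Materials and Methods

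We use the terminology of [12]. Let $\mu$ be a marked point process with real marks on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t),\mathsf P)$. Write its compensator as
$$\nu(dt,dx)=dA_t\,K_t(dx),\qquad A_t=\nu([0,t]\times\mathbb R),$$
where $K$ is a predictable probability kernel. We have $A_0=0$ and $\Delta A\le1$. Continuity of $A$ is not required, so discrete time is included. Fix a horizon $T$, and assume throughout that $A_T\le b$ for a constant $b\ge1$.

For a bounded predictable function $W$ on $\tilde\Omega=\Omega\times[0,T]\times\mathbb R$, put
$$X(W)=W*(\mu-\nu)_T,\qquad \|W\|=|W|*\nu_T .$$
Let $\{W^g:g\in\mathcal G\}$ be a countable family of predictable functions with values in $[0,1]$, and write $X^g=X(W^g)$. For $P\subset\mathcal G$, define
$$W^-(P)=\inf_{g\in P}W^g,\qquad W^+(P)=\sup_{g\in P}W^g,\qquad \mathcal W(P)=W^+(P)-W^-(P).$$

A *profile* is a sequence $1=\rho_0\ge\rho_1\ge\dots\ge0$. Let $\Pi_n$, $n\geq 0$, be deterministic partitions of $\mathcal G$ with $|\Pi_n|\le2^{2^n}$. They need not be nested, and $\Pi_ng$ denotes the cell containing $g$. We consider three conditions.

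**(I)** For all $n$ and $P\in\Pi_n$, $\|\mathcal W(P)\|\le b\rho_n$ almost surely.

**(K)** For all $n$ and $P\in\Pi_n$, $\int\mathcal W(P)(t,x)K_t(dx)\le\rho_n$ holds $\mathsf P(d\omega)dA_t$-almost everywhere.

**(V)** The subgraphs $C^g=\{(z,y)\in\tilde\Omega\times(0,1):y<W^g(z)\}$ have VC dimension at most $d$, where $d\ge1$.

Recall that a class *shatters* a finite set $S$ if every subset of $S$ is the trace of a member of the class. Its VC dimension is the largest size of a shattered set. Indicators of half-lines $\{x\le y\}$ satisfy (V) with $d=1$.

The kernel condition (K) implies the integrated condition (I). For indicators we have $\mathcal W(P)=\mathcal W(P)^2$, so (I) is a bound on the quadratic modulus used in [3]. The hypotheses in [4] restrict the number of cells but not their oscillation. This corresponds to $\rho_n\equiv1$, for which our examples have suprema of order $b$. Some control of the oscillation is therefore necessary for a bound of smaller order.

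Define
$$m=\min\{n:2^n>b\rho_n\},\qquad a_n=2^n\rho_n\mathbf 1_{\{n<m\}},\qquad J(b)=\sum_{n\ge0}\sqrt{a_n}.$$
The sum $J(b)$ is the dyadic form of the truncated entropy integral. The method of [1–3] gives the following bound. We include its short derivation in Section 3.

**Theorem 1.** *Under (I), for every $u\ge1$,*
$$\mathsf P\Big(\sup_g|X^g|>C\big(\sqrt b\,J(b)+\sqrt{bu}+u\big)\Big)\le e^{-u}.$$

We will use the packing theorem of Haussler [13].

**Theorem 2.** *Let $Q$ be a probability measure and $0<\varepsilon\le1$. In a class of measurable sets of VC dimension at most $d$, any collection whose pairwise symmetric differences have $Q$-measure greater than $\varepsilon$ has at most $e(d+1)(2e/\varepsilon)^d$ members.*

We also use Bernstein's inequality [2, Lemma 2.1]. If $M$ is a local martingale with $M_0=0$ and $|\Delta M|\le2$, then for $y,v>0$,
$$\mathsf P(M_T\ge y,\ \langle M\rangle_T\le v)\le \exp\{-y^2/(2v+4y)\}.$$
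When $|W|\le1$, the martingale $W*(\mu-\nu)$ has jumps bounded by $2$ and bracket at most $\|W\|$. Hence, for $s,v>0$,
$$\mathsf P\big(|X(W)|\ge\sqrt{2vs}+4s,\ \|W\|\le v\big)\le2e^{-s}.\tag{1}$$

## 3. Main Result and Its Proof

Let $p_0=0$ and $p_{k+1}=2^{p_k}$, so that $(p_k)=(0,1,2,4,16,65536,\dots)$. Define
$$B_k=\{n:p_k\le n<p_{k+1}\},\qquad \Phi(b)=\sum_{k\ge0}\Big(\sum_{n\in B_k}a_n\Big)^{1/2}.$$
Then $1\le\Phi(b)\le J(b)$. Since $2^{m-1}\le b\rho_{m-1}$, we also have
$$2^m\le2\sqrt{ba_{m-1}}\le2\sqrt b\,\Phi(b).\tag{2}$$

**Theorem 3.** *Let $\rho$ be any profile.*

*(i) Under (K) and (V), for every $u\ge1$,*
$$\mathsf P\Big(\sup_g|X^g|>C_d\big(\sqrt b\,\Phi(b)+\sqrt{bu}+u\big)\Big)\le e^{-u}.$$
*In particular, $\mathsf E\sup_g|X^g|\le C_d\sqrt b\,\Phi(b)$.*

*(ii) For every integer $b\ge1$, there are a marked point process on $[0,b]$ and a finite family of indicators of half-lines satisfying (K) such that*
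$$\mathsf E\sup_g|X^g|\ge c\sqrt b\,\Phi(b).$$
*The process can be chosen with $A_t=t$, or with $A_t=\lfloor t\rfloor$.*

The improvement from $J$ to $\Phi$ needs both hypotheses.

**Theorem 4.** *For every profile and every integer $b\ge1$, and for either choice of $A$ in Theorem 3(ii), the inequality $\mathsf E\sup_g|X^g|\ge c\sqrt b\,J(b)$ holds in an example of each of the following kinds:*

*(i) a finite family of indicators of half-lines satisfying (I);*

*(ii) a finite family of indicators satisfying (K), with no restriction on its VC dimension.*

**Remark 1.** Our lower bounds build on the adaptive binary search of Littlestone [5], with repeated queries as in Ben-David, Pál and Shalev-Shwartz [14]; see also [8]. The new features are the allocation of time among scales and the parallel searches. Example (ii) of Theorem 4 is the standard one for independent observations.

In the upper bound, inferring values from the failure of a shattered set to extend is an idea of Hanneke [15], also used in [16]. Describing an approximation by a few update times comes from [14], and nets built from the past are used in [17].

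The proof of the upper bound rests on a lemma and a proposition.

**Lemma 1.** *Let $s\ge1$, and let $\mathcal H$ be a deterministic family of at most $e^s$ predictable functions bounded by $1$ in absolute value. With probability at least $1-e^{-s}$, all $W\in\mathcal H$ satisfy*
$$|X(W)|\le C\Big(\sqrt{s(\|W\|+be^{-s})}+s\Big).$$

**Proof.** Apply (1), with $4s$ in place of $s$, to every $W\in\mathcal H$ and every $v=be^{-j}$ with $0\le j\le\lceil s\rceil$. The total exceptional probability is at most $2(s+2)e^{-3s}\le e^{-s}$. The smallest of these values $v$ with $v\ge\|W\|$ is at most $\max(e\|W\|,be^{-s})$. □

The proposition expresses the sharing of time. Partitions alone would charge the whole mass $b$ to every scale $l$. Here the charges $\tau_l$ have sum at most $db$.

**Proposition 1.** *Assume that $\mathcal G$ is finite and that (K) and (V) hold. Let $q\ge1$ be an integer. There are deterministic families $\mathcal H_0,\dots,\mathcal H_q$ of predictable $[0,1]$-valued functions with*
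$$\log|\mathcal H_n|\le C_d(2^n+q^2)\tag{3}$$
*and the following property. Almost surely, for every $g$ there are numbers $\tau_0,\dots,\tau_{q-1}\ge0$ with $\sum_l\tau_l\le db$, and elements $h_n\in\mathcal H_n$, such that for $0\le n\le q$,*
$$\|W^g-h_n\|\le C_dv_n,\qquad v_n=\sum_{l=n}^{q-1}\tau_l\rho_l+b\rho_q+q(b4^{-q}+1).\tag{4}$$
*The choice of $\tau_l$ and $h_n$ may depend on the whole sample path.*

**Proof.** *Step 1: test points.* For each $l\le q$, consider all lists $P_1,\dots,P_{2^d},P'_1,\dots,P'_{2^d}$ of cells of $\Pi_l$, with repetitions allowed. Whenever the set
$$\Big\{(z,y)\in\tilde\Omega\times(0,1):\ \max_jW^+(P_j)(z)<y<\min_jW^-(P'_j)(z)\Big\}\tag{5}$$
is nonempty, pick one of its points. Let $\mathcal S_n$ consist of the points picked for $l\le n$. These sets are deterministic and increasing, and $\log(1+|\mathcal S_n|)\le C_d2^n$.

*Step 2: nets from the past.* Put $M=4^q$ and $\theta=b/M$. For $0\le i\le M$, define the random pseudometric
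$$\delta_i(g,g')=\big(\mathbf 1_{\{A\le i\theta\}}|W^g-W^{g'}|\big)*\nu_T .$$
It is nondecreasing in $i$. For fixed $\omega$, it is the measure of $C^g\triangle C^{g'}$ under a measure of mass at most $b$.

Go through $\mathcal G$ in a fixed order, retaining an index if its $\delta_i$-distance from all previously retained indices exceeds $\theta$. By Theorem 2, this gives a $\theta$-net $\gamma_i(1),\dots,\gamma_i(N)$, padded by repetitions, with $N=\lfloor e(d+1)(2eM)^d\rfloor$.

On the predictable set $\{A_t>i\theta\}$, the integral defining $\delta_i$ can be stopped at $t$. Thus $\delta_i$ and $\gamma_i$ are predictable on that set.

*Step 3: the families.* Given $i\le M$, $j\le N$, $l\le q$, and $S\subset\mathcal S_q$ with $|S|\le d$, put
$$V=\{g':\delta_i(g',\gamma_i(j))\le(2|S|+1)\theta\},$$
$$h[i,j,l,S]=\min_{R\subset S}\ \max_{g'\in V,\ C^{g'}\cap S=R}W^-(\Pi_lg'),\tag{6}$$
where an empty maximum is $0$. This function is predictable on $\{A>i\theta\}$.

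An element of $\mathcal H_n$ is specified by the following data:

- a list of $d+1$ subsets of $\mathcal S_n$, each of size at most $d$;
- at most $d(q+1)+1$ disjoint intervals $(i\theta,i'\theta]$, with integers $0\le i<i'\le M$;
- for each interval, indices $j\le N$ and $l\le q$, and one set $S$ from the list.

It equals the corresponding $h[i,j,l,S]$ when $A_t$ lies in one of the intervals, and vanishes otherwise. The first item has at most $\exp(C_d2^n)$ choices. Each interval, together with its data, has at most $\exp(C_dq)$ choices. This proves (3).

*Step 4: ranks.* Fix $g$ and a sample path on which (K) holds. For $0\le i\le M$ and $0\le n\le q$, let $r(i,n)$ be the largest $r$ such that
$$\{C^{g'}:\delta_i(g',g)\le2r\theta\}$$
shatters an $r$-element subset of $\mathcal S_n$. Then $0\le r(i,n)\le d$. This rank is nonincreasing in $i$ and nondecreasing in $n$.

Call the interval $((i-1)\theta,i\theta]$ *bad* if $r(i-1,n)\ne r(i,n)$ for some $n\le q$. There are at most $d(q+1)$ bad intervals. The others merge into at most $d(q+1)+1$ *runs* $(i\theta,i'\theta]$, each satisfying $r(i,\cdot)=r(i',\cdot)$.

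Let $\tau_l$ be the $dA$-measure of the times at which $A_t$ lies in a run with $r(i,l)<r(i,l+1)$. Each run is counted for at most $d$ values of $l$. Hence $\sum_l\tau_l\le db$.

*Step 5: the approximation.* Fix $n$. For each value $r$ taken by $r(\cdot,n)$, let $i_r$ be the last index at which it is taken. Choose $S_r\subset\mathcal S_n$ of size $r$, and indices $g_R$ for $R\subset S_r$, such that
$$C^{g_R}\cap S_r=R,\qquad \delta_{i_r}(g_R,g)\le2r\theta.\tag{7}$$

On a run $(i\theta,i'\theta]$, put $r=r(i,n)$ and $S=S_r$. Let $l\in[n,q]$ be the largest index with $r(i,l)=r$. Choose $j$ with $\delta_i(g,\gamma_i(j))\le\theta$. These choices define an element $h_n\in\mathcal H_n$.

Since $i\le i'\le i_r$, all the $g_R$ belong to $V$. Moreover, every element of $V$ is within $\delta_i$-distance $2(r+1)\theta$ of $g$. We claim that on this run,
$$\min_{R\subset S}W^-(\Pi_lg_R)\le h_n\le\max_{R\subset S}W^+(\Pi_lg_R).\tag{8}$$

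The first inequality follows from (6). Suppose that the second fails at some point. Then there are $g'_R\in V$ with $C^{g'_R}\cap S=R$ for which the set (5), formed from the cells $\Pi_lg_R$ and $\Pi_lg'_R$, is nonempty. Step 1 provides $\zeta\in\mathcal S_l$ with
$$\zeta\in C^{g'_R}\setminus C^{g_R}\qquad\text{for every }R\subset S.$$
These two subgraphs have the same trace on $S$, so $\zeta\notin S$. The subgraphs indexed by $V$ therefore shatter $S\cup\{\zeta\}\subset\mathcal S_l$. This gives $r(i,l)\ge r+1$, a contradiction, and proves (8).

Consequently, on the run,
$$|h_n-W^g|\le\sum_{R\subset S}\big(\mathcal W(\Pi_lg_R)+|W^{g_R}-W^g|\big).$$
If the times in the run have $dA$-measure $\tau$, then (K) and (7) bound the $\nu$-integral of the right side over the run by $2^d(\tau\rho_l+2d\theta)$. If $l<q$, this run is counted in $\tau_l$.

Finally, the times in a bad interval have $dA$-measure at most $\theta+1$, because $\Delta A\le1$. Summing over runs and bad intervals gives (4). □

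**Proof of Theorem 3(i).** By monotone convergence, we may assume that $\mathcal G$ is finite. Choose a representative $\pi_ng$ of each cell $\Pi_ng$, so that $\|W^g-W^{\pi_ng}\|\le b\rho_n$. Let $n_0\geq 0$ be the least integer with $2^{n_0}\ge u$, and put $m'=\max(m,n_0)$. We use
$$X^g=X^{\pi_{n_0}g}+(X^{\pi_{m'}g}-X^{\pi_{n_0}g})+(X^g-X^{\pi_{m'}g}).\tag{9}$$

If $n_0<m$, cut $[n_0,m)$ at all the points $p_k$ and $2p_k$. Each block contains at most two of the resulting pieces $[p,q)$. Every piece satisfies $q^2\le5\cdot2^p$, since $(2p_k)^2\le5\cdot2^{p_k}$ and $p_{k+1}^2=2^{2p_k}$.

For each piece, apply Proposition 1 and form the chain
$$W^{\pi_pg},\ h_p,\ h_{p+1},\ \dots,\ h_q,\ W^{\pi_qg}.$$
Assign level $p$ to its first difference, level $n$ to $h_{n+1}-h_n$, and level $q$ to its last difference. Also assign level $n_0$ to $W^{\pi_{n_0}g}$, and level $m'$ to $\mathcal W(\Pi_{m'}g)$.

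By (3), all possible functions of level $n$ lie in a deterministic family of cardinality at most $\exp(L2^n)$, where $L\ge2$ depends only on $d$. Apply Lemma 1 at every level. Outside an event of probability at most $\sum_{n\ge n_0}e^{-L2^n}\le e^{-u}$, each function $W$ of level $n$ satisfies
$$|X(W)|\le C_d\big(\sqrt{2^n\|W\|}+2^n+2^{-n}\sqrt b\big).\tag{10}$$

The first term of (9) is then at most $C_d(\sqrt{bu}+u)$ in absolute value. For the last term, $b\rho_{m'}<2^{m'}$ gives
$$|X^g-X^{\pi_{m'}g}|\le|X(\mathcal W(\Pi_{m'}g))|+2b\rho_{m'}\le C_d(2^{m'}+\sqrt b).$$
By (2), this is at most $C_d(\sqrt b\,\Phi(b)+u)$.

Now consider a piece $[p,q)$. A difference of level $n$ in its chain has norm at most $C_dv_n$, with an additional $b\rho_p$ for the first difference. Summing geometric series and using $2^q\rho_q\le2a_{q-1}$, we obtain
$$\sum_{n=p}^q\sqrt{2^nv_n}\le C\Big(\sum_{l=p}^{q-1}\sqrt{\tau_la_l}+\sqrt{ba_{q-1}}+\sqrt{bq2^{-q}}+2^q\Big).$$
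Since $\sum_l\tau_l\le db$, the Cauchy–Schwarz inequality and (10) yield
$$|X^{\pi_qg}-X^{\pi_pg}|\le C_d\Big[\Big(b\sum_{l=p}^{q-1}a_l\Big)^{1/2}+\sqrt{bq2^{-q}}+2^q+2^{-p}\sqrt b\Big].$$
The sum over all pieces is at most $C_d(\sqrt b\,\Phi(b)+2^m)$. Now (2) gives the tail bound, and integration gives the bound on the expectation. □

To obtain Theorem 1, replace the chains by the differences $W^{\pi_{n+1}g}-W^{\pi_ng}$. Under (I), their norms are at most $2b\rho_n$, and (10) holds with an absolute constant.

We turn to the examples. Let $T=b$ be an integer. On each interval $(i-1,i]$, the kernel will be constant in time and chosen from the past up to time $i-1$. Given that past, $\mu$ on this interval is either a Poisson process with intensity $dt\,K_t(dx)$, or one point at time $i$ with mark law $K_i$. These give $A_t=t$ and $A_t=\lfloor t\rfloor$, respectively. The arguments below cover both cases.

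Let $\xi$ be obtained by centering a Poisson variable, or a binomial variable with success probability at most $1/2$, whose mean is $\lambda\ge1/16$. Then $\lambda/2\le\mathsf E\xi^2\le\lambda$ and $\mathsf E\xi^4\le\lambda+3\lambda^2\le19\lambda^2$. Hölder's inequality gives
$$\mathsf E\xi^+=\tfrac12\mathsf E|\xi|\ge\frac{(\mathsf E\xi^2)^{3/2}}{2(\mathsf E\xi^4)^{1/2}}\ge\frac{\sqrt\lambda}{25}.\tag{11}$$
In particular, uniform marks on $[2,4]$ and the single half-line $(-\infty,3]$ give the lower bound $c\sqrt b$ for every profile. We call this the *trivial example*.

For a binary word $w$, let
$$y_w=\sum_{j\le|w|}2w_j3^{-j},\qquad I_w=[y_w,y_w+3^{-|w|}],$$
and let the *gap* $G_w$ be the open middle third of $I_w$. Distinct gaps are disjoint, and $G_{w'}$ meets $I_w$ only if $w'$ extends or equals $w$.

Take $\mathcal G=\{0,1\}^{2^m}$ and $W^g=\mathbf 1_{\{x\le y_g\}}$. For $n<m$, let $\Pi_n$ group the words by their first $2^n$ digits. The cell $P$ with prefix $w$ satisfies $\mathcal W(P)\le\mathbf 1_{I_w}$. For $n\ge m$, use singletons.

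A *probe* at $w$, with weight $\kappa$ and duration $\ell$, makes the kernel spread mass $\kappa$ uniformly on $G_w$ for $\ell$ consecutive units of time. No gap will be probed twice. Put $\xi_w=X(\mathbf 1_{G_w})$. After the probe, move to $w1$ if $\xi_w>0$, and to $w0$ otherwise. If $g$ extends the new word, this gap contributes exactly $\xi_w^+$ to $X^g$.

A *stage of level* $n\ge2$ pads the current word with zeros to length $2^n$, and then makes $2^{n-2}$ successive probes. A *search* starts at time zero from a word called its *root*, and performs stages of increasing levels. Kernel mass not used by probes is spread uniformly on $[2,4]$.

**Proof of Theorem 3(ii).** Write $\Phi=\Phi(b)$. If $\Phi\le32$, use the trivial example. Assume that $\Phi>32$.

*Step 1: selection of levels.* Deleting a level $n$ decreases the sum defining $\Phi$ by at most $\sqrt{a_n}$. Delete the levels $n<4$, at a cost below $8$. Then delete those with $a_n<4^{-n}\Phi^2$, at a cost of at most $\Phi/8$. Finally, retain only the blocks $B_k$ in the best residue class of $k$ modulo $3$.

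Let $\mathcal L$ be the set of remaining levels, and put $\sigma_k=\sum_{n\in\mathcal L\cap B_k}a_n$. Call a block *active* if $\sigma_k>0$. Since $a_n\le\Phi^2$, we have
$$\sum_k\sqrt{\sigma_k}\ge\Phi/6,\qquad 8^{-n}\Phi^2\le\rho_n\le2^{-n}\Phi^2\quad(n\in\mathcal L).\tag{12}$$

*Step 2: parallel searches.* Let $\mathcal T$ be the set of words whose digits vanish outside the positions $(2^n,2^n+2^{n-2}]$, $n\in\mathcal L$. For each active block $B_k$, start one search from every word of $\mathcal T$ of length $p_{k-1}$. There are at most $2^{p_{k-1}}=p_k$ such roots. The first active block has only one root, and every later active block has index at least $6$.

These searches go through the levels $n\in\mathcal L\cap B_k$. A probe of level $n$ has weight $\rho_n/4$ and duration $\ell_n=\lceil b\rho_n/\sigma_k\rceil$. All searches, from all blocks, run simultaneously. Each ends before time $b$, since
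$$\sum_{n\in\mathcal L\cap B_k}2^{n-2}\ell_n\le b/4+2^{m-2}\le3b/4.$$

*Step 3: the kernel condition.* We claim that at every time, the probes give mass
$$K_t(I_w)\le\rho_n/2\qquad\text{whenever }|w|=2^n.\tag{13}$$

First suppose that $n\in\mathcal L\cap B_k$. Earlier blocks give no mass to $I_w$. At most one search of block $B_k$ does, and it gives at most $\rho_n/4$. A later active block $B_j$ has $j\ge k+3$, so $2^n\le p_j$. By (12), its total mass is at most
$$\tfrac14p_j2^{-p_j}\Phi^2\le\tfrac14p_j^42^{-p_j}\rho_n.$$
Since $\sum_{j\ge6}p_j^42^{-p_j}<1$, this proves (13) for $n\in\mathcal L$.

For general $n$, let $l$ be the first element of $\mathcal L$ with $l\ge n$. If there is none, no probe meets $I_w$. Otherwise, every probed word extending $w$ also extends the word $w0\cdots0$ of length $2^l$. So (13) follows from the case already proved.

All probed gaps lie in $I_0$. Hence the probes have total mass at most $1/2$, the kernel is well defined, and (K) holds.

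*Step 4: the gain of one search.* For the search of block $B_k$ with root $v$, put
$$U_v=\sum\xi_w^+,\qquad U'_v=\sum\xi_w,$$
where the sums run over its probes. Given the past at the start of a probe of level $n$, its count is Poisson or binomial with fixed parameters and mean $\lambda_n=\rho_n\ell_n/4$. The successive counts in one search are therefore independent. Thus $\Gamma_k=\mathsf EU_v$ does not depend on $v$, and
$$\mathsf E(U_v-\Gamma_k)^2\le b2^{-p_k}\Phi^2,\qquad \mathsf E(U'_v)^2\le b2^{-p_k}\Phi^2.\tag{14}$$

Put $\eta=\sqrt{\sigma_k/(4b)}$. The levels of this search with $\rho_n<\eta$ satisfy $2^n\le b\rho_n<b\eta$. Their total contribution to $\sigma_k$ is at most $2b\eta^2=\sigma_k/2$. For the other levels, $\lambda_n\ge b\rho_n^2/(4\sigma_k)\ge1/16$. By (11),
$$\Gamma_k\ge\frac1{25}\sum_{n\in\mathcal L\cap B_k,\ \rho_n\ge\eta}2^{n-2}\rho_n\sqrt{\frac b{4\sigma_k}}\ge\frac{\sqrt{b\sigma_k}}{400}.\tag{15}$$

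*Step 5: one half-line collects all the gains.* Follow the search of the first active block. Pad its final word with zeros to obtain a root of the next active block, follow that search, and continue. This is possible because a search of block $B_k$ ends at a word of length at most $p_{k+2}$, while the next roots have at least that length. Pad the last word to obtain a random $g\in\mathcal G$.

Each followed search contributes $U_v$ to $X^g$. Any other search contributes $U'_v$ or $0$, because $I_v$ lies on one side of $y_g$. The first active block therefore has expected contribution $\Gamma_k$. Each later block contributes at least
$$\Gamma_k-\sum_v\big(|U_v-\Gamma_k|+|U'_v|\big),$$
where the sum runs over its roots. Combining (12), (14) and (15), we find
$$\mathsf E\sup_g|X^g|\ge\sqrt b\,\Phi\Big(\frac1{2400}-2\sum_{k\ge6}p_k2^{-p_k/2}\Big)\ge c\sqrt b\,\Phi.\qquad\square$$

**Proof of Theorem 4.** If $J(b)\le6$, use the trivial example. Otherwise, let
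$$\mathcal L=\{2\le n<m:\ n=m-1\text{ or }\rho_{n+1}\le\tfrac34\rho_n\}.$$
Every other $n\in[2,m)$ satisfies $a_{n+1}\ge\frac32a_n$. Summing geometric series gives
$$\sum_{n\in\mathcal L}\sqrt{a_n}\ge cJ(b),\qquad \sum_{l\in\mathcal L,\ l\ge n}\rho_l\le4\rho_n\quad(n\ge0).\tag{16}$$

For (i), run one search from the empty word through $\mathcal L$, with weight $1/2$ and durations $\ell_n=\lfloor b\rho_n2^{-n}\rfloor\ge1$. Stage $n$ lasts at most $b\rho_n/4$. By (16), the search ends by time $b$, and (I) holds. By (11), stage $n$ has expected gain at least $c2^n\sqrt{b\rho_n2^{-n}}=c\sqrt{ba_n}$.

For (ii), use a constant kernel with $2^{n-2}$ distinct atoms of mass $2^{-n}\rho_n$ for each $n\in\mathcal L$, and put the remaining mass elsewhere. Take the indicators of all sets of these atoms. Let $\Pi_n$ group them by their traces on the atoms of levels below $n$. Then $|\Pi_n|\le2^{2^n}$, and (K) follows from (16). Selecting the atoms with positive centered counts again gains at least $c\sqrt{ba_n}$ in expectation at level $n$.

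In both cases, (16) completes the proof. □

## 4. Applications

We first return to the entropy growth considered in [4].

**Corollary 1.** *Fix $\alpha\ge1$ and $\beta\ge2$, and let $b\ge2$ be an integer. Consider countable families of predictable indicators which, for each $0<\varepsilon\le1$, have a partition into at most $\alpha\exp(\beta/\varepsilon^2)$ cells with*
$$\int\mathcal W(P)^2\,dK_t\le\varepsilon^2\qquad\mathsf P(d\omega)dA_t\text{-a.e.}\tag{17}$$
*Under (V) and $A_T\le b$, the supremum of $\mathsf E\sup_g|X^g|$ over all such families and point processes has order $\sqrt{b\log b}$. Its order is $\sqrt b\log b$ if (V) is removed, or if (17) is weakened to $\mathcal W(P)^2*\nu_T\le b\varepsilon^2$. The implied constants depend only on $\alpha,\beta,d$.*

**Proof.** The hypothesis gives (K), or (I) in the weakened case, with $\rho_n=\min(1,\kappa2^{-n})$ and $\kappa=(\beta+\log\alpha)/\log2$. Conversely, the profile $\rho_n=2^{-n}$ gives the required partitions with at most $2^{2/\varepsilon^2}$ cells.

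For both profiles, $m\asymp\log b$, and $a_n\asymp1$ for $n<m$. Hence $J(b)\asymp m$. Since $p_{k+1}\ge2p_k$, we also have $\Phi(b)\asymp\sqrt m$. Apply Theorems 1, 3 and 4. □

Next, let $Y_1,\dots,Y_b$ be an adapted sequence in $[0,1]$, with conditional distribution functions $F_i(y)=\mathsf P(Y_i\le y\mid\mathcal F_{i-1})$. Its martingale Kolmogorov–Smirnov statistic is
$$D_b=\sup_y\Big|\sum_{i=1}^b\big(\mathbf 1_{\{Y_i\le y\}}-F_i(y)\big)\Big|.$$
Let $\phi:[0,1]\to[0,1]$ be continuous, nondecreasing and concave, with $\phi(0)=0$ and $\phi(1)=1$. Fix $\Lambda\ge8$. Let $R_\phi(b)$ be the supremum of $\mathsf ED_b$ over all sequences satisfying, almost surely,
$$F_i(y+\delta)-F_i(y)\le\Lambda\phi(\delta)\qquad(i\le b,\ y\in\mathbb R,\ 0<\delta\le1).\tag{18}$$

**Theorem 5.** *Let $\Phi$ correspond to the profile $\rho_0=1$, $\rho_n=\phi(9^{-2^n})$ for $n\ge1$. Then, with $C_\Lambda$ depending only on $\Lambda$,*
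$$c\sqrt b\,\Phi(b)\le R_\phi(b)\le C_\Lambda\sqrt b\,\Phi(b).$$
*In particular, $R_\phi(b)=O(\sqrt b)$ if and only if*
$$\sum_{k\ge1}\Big(\sum_{n\in B_k}2^n\phi(9^{-2^n})\Big)^{1/2}<\infty.\tag{19}$$

**Proof.** By right continuity, rational thresholds in $[0,1]$ suffice. Dividing $[0,1]$ into $2^{2^n}$ equal intervals gives (K) with the profile $\rho'_n=\min(1,\Lambda\phi(2^{-2^n}))$. It satisfies $\rho'_{n+2}\le\Lambda\rho_n$. Use primes for the quantities associated with this profile.

For $n<m$, we have $a'_{n+2}\le4\Lambda a_n$. If $n\ge m$ and $a'_{n+2}>0$, then $2^{n+2}\le\Lambda b\rho_m<\Lambda2^m$. There are at most $\log_2\Lambda$ such indices, and each satisfies $a'_{n+2}\le2\Lambda^2a_{m-1}$. Since $B_k+2$ meets at most three blocks, it follows that $\Phi'(b)\le C_\Lambda\Phi(b)$. Theorem 3(i) gives the upper bound.

For the lower bound, take the discrete-time example of Theorem 3(ii). Let $U$ be an interval of length $0<\delta\le1$, and let $n\ge1$ be the least integer with $9^{-2^n}<\delta$. If $n=1$, all probed gaps lie in $I_{00}$. If $n\ge2$, then $\delta\le3^{-2^n}$, so $U$ meets at most two intervals $I_w$ with $|w|=2^n$. In either case, (13) shows that probes of level at least $n$ give $U$ mass at most $\rho_n\le\phi(\delta)$.

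A probed gap of level $l<n$ has length at least $9^{-2^l}\ge\delta$. By concavity, the density on it is at most $\phi(\delta)/\delta$. The same bound holds on $[2,4]$. Thus $K_t(U)\le2\phi(\delta)$. Dividing all marks by $4$ gives a sequence in $[0,1]$ satisfying (18), and leaves the statistic unchanged.

Finally, all $\rho_n$ are positive, so $m\to\infty$ as $b\to\infty$. Therefore $\Phi(b)$ is bounded exactly when (19) holds. □

**Remark 2.** Suppose that $\phi(\delta)\asymp(\log\frac1\delta)^{-1}(\log\log\frac1\delta)^{-s}$ near zero. Then $2^n\rho_n\asymp n^{-s}$. The entropy integral gives the square-root rate only for $s>2$, whereas (19) holds exactly for $s>1$.

The Dini condition $\int_0^1\phi(\delta)\delta^{-1}d\delta<\infty$ is equivalent to $\sum_n2^n\rho_n<\infty$. It is necessary for (19), but it is not sufficient. To see this, set $\rho_n=2^{-n}/(k^2p_{k+1})$ for $n\in B_k$, $k\ge1$, and interpolate linearly between the points $(9^{-2^n},\rho_n)$ and $(1,1)$. The inequalities $4\cdot9^{-2^n}\le\rho_{n+1}/\rho_n\le1/2$ show that the resulting $\phi$ is concave. Its block sums have order $k^{-2}$, so the Dini condition holds and (19) fails.

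## 5. Conclusions

For VC families of $[0,1]$-valued integrands under the kernel condition (K), the entropy sum $J(b)$ can be replaced by the mixed sum $\Phi(b)$. Half-lines show that this is optimal for every profile, up to a factor depending on the VC dimension. At the critical entropy, the factor $\log b$ is reduced to $\sqrt{\log b}$ and no further.

Our constant $C_d$ is exponential in $d$, and we have not determined its best order. The lower bounds are worst-case statements whose examples depend on $b$. For integrands that are not indicators, (K) controls the $L^1$ oscillation; the corresponding problem for the $L^2$ oscillation is not treated here.
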